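# A short proof of Fisher consistency for truncated angle-based classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Truncating a large-margin loss limits the influence of outliers, but it creates corners and flat pieces that complicate the theory. Fu, Zhang and Liu showed that a general family of truncated angle-based losses is nevertheless Fisher consistent. Their argument uses four lemmas and separates cases according to the truncation locations, the combination parameter and the position of the minimizer. In this article, we derive the whole theorem from one identity, obtained by adding the first-order conditions at a minimizer and at the same point with two scores exchanged. The proof is self-contained and needs slightly weaker assumptions. It also shows that every minimizer ranks all the classes correctly.

**Keywords**

Angle-Based Classification; Fisher Consistency; Order Preservation; Truncated Loss

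## 1. Introduction

Large-margin classifiers are trained by minimizing a surrogate for the misclassification rate. A basic requirement on the surrogate is Fisher consistency, which says that a minimizer of the conditional risk predicts a most probable class. With more than two classes, many natural losses fail this requirement; see [3, 11] for general accounts.

The angle-based framework of Zhang and Liu [8] encodes $k$ classes by the vertices of a regular simplex in $\mathbb R^{k-1}$. Within it, Zhang et al. [9] combined a hinge loss on the correct class with hinge losses on the other classes. Unbounded losses are sensitive to outliers, which led Wu and Liu [5] to truncate them, and Zhang et al. [10] to study truncated angle-based hinge losses. Fu et al. [1] then treated general differentiable losses. Their main result, Theorem 1 of [1], gives Fisher consistency for every combination parameter and all nonpositive truncation locations. That theorem is our subject. The other theorems of [1], on a second loss family and on algorithms, are separate results.

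For smooth convex losses, consistency follows quickly from first-order conditions; see Zou et al. [12] and Yang et al. [7]. Without convexity, the standard method is that of Zhang [11]: exchange two scores to exclude a wrong ordering, then differentiate to exclude a tie. Wang and Scott [4] state the exchange identity for general permutation equivariant losses. Truncation obstructs both halves of this method. On a flat piece an exchange need not lower the risk, and at a corner there is no derivative. The proof in [1], the only one of the full theorem known to us, handles these obstructions case by case.

In this paper, we remove the case analysis by two observations. First, a truncated loss is the minimum of two differentiable functions, so one first-order condition holds at every minimizer, wherever the corners lie. Second, the exchange does not have to lower the risk. It produces another minimizer, and the first-order conditions at the two minimizers can be added. The resulting identity treats wrong orderings and ties together.

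Section 2 gives the setting and the statements. Section 3 relates the argument to earlier work, and Section 4 concludes. The proofs are in the Appendix.

## 2. Angle-based classification with truncated loss

We recall the loss in Section 2.1 and state its properties in Section 2.2.

### 2.1. The loss function

Let $k\ge2$, and let $\mathbf W_1,\dots,\mathbf W_k\in\mathbb R^{k-1}$ be the unit vertex vectors of a regular simplex centered at the origin. Thus $\sum_m\mathbf W_m=\mathbf 0$ and $\langle\mathbf W_i,\mathbf W_j\rangle=-1/(k-1)$ for $i\ne j$. A vector $\mathbf f\in\mathbb R^{k-1}$ gives class $m$ the score $\langle\mathbf f,\mathbf W_m\rangle$ and predicts a class with the largest score.

For functions $\ell_1,\ell_2:\mathbb R\to\mathbb R$ and truncation locations $s,v\le0$, put

$$T_s(t)=\min\{\ell_1(s),\ell_1(t)\},\qquad R_v(t)=\min\{\ell_2(v),\ell_2(t)\}.$$

We include the untruncated losses by setting $T_{-\infty}=\ell_1$ and $R_{-\infty}=\ell_2$. For $\gamma\in[0,1]$, the loss of Fu et al. [1, Eq. (5)] is

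$$\phi(\mathbf f,y)=\gamma\,T_s(\langle\mathbf f,\mathbf W_y\rangle)+(1-\gamma)\sum_{m\ne y}R_v(-\langle\mathbf f,\mathbf W_m\rangle).\tag{1}$$

### 2.2. Statistical properties

Fix a covariate value $\mathbf x$ and write $P_m=\Pr(Y=m\mid\mathbf X=\mathbf x)$. These probabilities may vanish or coincide. The loss is *Fisher consistent* if, for every such probability vector, every minimizer $\mathbf f^*\in\mathbb R^{k-1}$ of the conditional risk $\sum_yP_y\,\phi(\mathbf f,y)$ satisfies

$$\operatorname*{argmax}_m\,\langle\mathbf f^*,\mathbf W_m\rangle\subseteq\operatorname*{argmax}_m\,P_m.\tag{2}$$

In particular, a unique most probable class must be the unique class with the largest score.

**Theorem 1.** *Let $\ell_1,\ell_2$ be differentiable and nonincreasing, with $\ell_1'(t)<0$ and $\ell_2'(t)<0$ for all $t\ge0$. Then the loss (1) is Fisher consistent for all $\gamma\in[0,1]$ and all $s,v\in[-\infty,0]$.*

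This contains Theorem 1 of [1], where both derivatives are assumed negative on the whole line. Neither convexity nor continuity of the derivatives is required. A few more lines give the order of all the scores.

**Corollary 1.** *Under the assumptions of Theorem 1, every minimizer satisfies $\langle\mathbf f^*,\mathbf W_i\rangle>\langle\mathbf f^*,\mathbf W_j\rangle$ whenever $P_i>P_j$.*

As in [1], these statements concern minimizers and do not assert that one exists. Appendix C shows that, even under the assumptions of [1], existence can fail and the inclusion (2) can be strict when the most probable class is not unique.

## 3. Connections with earlier arguments

The proof has two ingredients, discussed in Sections 3.1 and 3.2.

### 3.1. Truncation and weighting

At a given minimizer, we replace each truncated term by the branch that is active there. Up to an additive constant, this gives the untruncated term a weight of 0 or 1. The new risk is differentiable, lies above the old one and agrees with it at the minimizer, so its first-order condition applies.

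This device is the majorization principle [2]. Closely related weights drive the algorithms of Wu and Liu [6] and Fu et al. [1, Section 3.2.2]. We apply it to the conditional risk, where it makes separate expansions at the corners unnecessary.

### 3.2. Exchanging two scores

The exchange of two scores comes from [11] and also appears in Lemma 2 of [1]. The step that we have not seen elsewhere is to apply the first-order condition to the exchanged point as well, and to add the two equations. The table shows what this replaces.

| Task | Appendix B of [1] | Appendix A below |
|---|---|---|
| Vary the scores | Lemma 1, quoted from [8] | One explicit formula |
| Exchange two scores | Lemma 2 | The same computation |
| Exclude $\mathbf f^*=\mathbf 0$ | Lemma 3, with four cases in $(s,v)$ | Not needed |
| Exclude wrong orderings and ties | Lemma 4, with three cases in $\gamma$ and three subcases | Identity (A.2) and the zero sum of the scores |

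The proof in [1] computes seven separate first-order expansions. The proof below computes one derivative.

## 4. Conclusion

Fisher consistency of the truncated loss (1) follows from a single first-order condition, used at two points. The argument is the same for all truncation locations, including no truncation, and it requires strictly negative derivatives only on the nonnegative half-line.

## Appendix

### Appendix A. Proof of Theorem 1

The score vectors $u=(\langle\mathbf f,\mathbf W_m\rangle)_{m=1}^k$ form exactly the hyperplane $H=\{u\in\mathbb R^k:\sum_mu_m=0\}$. Indeed, the scores sum to zero, and any $u\in H$ is the score vector of $\mathbf f=\frac{k-1}{k}\sum_mu_m\mathbf W_m$. We therefore minimize over $H$ the conditional risk

$$L(u)=\sum_{m=1}^k\bigl\{\gamma P_m\,T_s(u_m)+(1-\gamma)(1-P_m)\,R_v(-u_m)\bigr\}.$$

Define the nonnegative functions

$$a(t)=-\gamma\,\ell_1'(t)\,\mathbf 1(t\ge s),\qquad b(t)=-(1-\gamma)\,\ell_2'(-t)\,\mathbf 1(-t\ge v).$$

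**Step 1 (First-order condition).** Let $u$ be any minimizer. In the formula for $L(z)$, replace

- $T_s(z_m)$ by $\ell_1(z_m)$ if $u_m\ge s$, and by the constant $\ell_1(s)$ otherwise;
- $R_v(-z_m)$ by $\ell_2(-z_m)$ if $-u_m\ge v$, and by the constant $\ell_2(v)$ otherwise.

The resulting function $M(z)$ is differentiable, with $M\ge L$ and $M(u)=L(u)$. Hence $u$ minimizes $M$ on $H$, so all partial derivatives of $M$ at $u$ are equal. That is,

$$P_m\,a(u_m)-(1-P_m)\,b(u_m)\quad\text{does not depend on }m.\tag{A.1}$$

**Step 2 (Exchange and add).** Suppose that a minimizer $u$ has $u_i\le u_j$ although $P_i>P_j$. Let $\tilde u\in H$ be $u$ with these two coordinates exchanged. The function $h(t)=\gamma T_s(t)-(1-\gamma)R_v(-t)$ is nonincreasing, so

$$L(u)-L(\tilde u)=(P_i-P_j)\{h(u_i)-h(u_j)\}\ge0.$$

Thus $\tilde u$ is also a minimizer. Applying (A.1) to $u$ and to $\tilde u$ gives

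$$
\begin{aligned}
P_i\,a(u_i)-(1-P_i)\,b(u_i)&=P_j\,a(u_j)-(1-P_j)\,b(u_j),\\
P_i\,a(u_j)-(1-P_i)\,b(u_j)&=P_j\,a(u_i)-(1-P_j)\,b(u_i).
\end{aligned}
$$

Adding these equations, we obtain

$$(P_i-P_j)\{a(u_i)+a(u_j)+b(u_i)+b(u_j)\}=0.\tag{A.2}$$

The four nonnegative terms in braces therefore vanish, and so does the common value in (A.1).

**Step 3 (Contradiction).** If (2) fails, some minimizer $u$ has a largest coordinate $u_j$ with $P_j<P_i$ for some $i$, and Step 2 applies. Since $u_j\ge0$, the equation $a(u_j)=0$ forces $\gamma=0$. Then (A.1) reads $(1-P_m)\,b(u_m)=0$ for all $m$. For $m\ne i$ we have $1-P_m\ge P_i>0$, so $b(u_m)=0$, and $b(u_i)=0$ by (A.2). But with $\gamma=0$, the function $b$ is positive on $(-\infty,0]$. Hence every $u_m$ is positive, which contradicts $\sum_mu_m=0$. $\square$

### Appendix B. Proof of Corollary 1

Suppose that $P_i>P_j$ and $u_i\le u_j$ at a minimizer $u$. By Step 2, $a(u_i)=b(u_i)=0$ and the common value in (A.1) is zero.

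If $0<\gamma<1$, this is impossible because $a>0$ on $[0,\infty)$ and $b>0$ on $(-\infty,0]$. If $\gamma=0$, the last four sentences of Step 3 apply unchanged. If $\gamma=1$, let $u_m\ge0$ be a largest coordinate. Theorem 1 gives $P_m>0$, so the common value is $P_m\,a(u_m)>0$, again a contradiction. $\square$

### Appendix C. Two examples on the form of the statement

These examples are not used in the proofs. Both take $\gamma=1$ and a positive convex $\ell_1$ with $\ell_1'<0$ everywhere.

*A minimizer need not exist.* Let $k=3$, $s=0$, $\ell_1(t)=e^{-t}$ and $(P_1,P_2,P_3)=(1/2,1/3,1/6)$. Every $u\in H$ has a nonpositive coordinate, which contributes at least $1/6$ to $L$. The other contributions are positive, so $L>1/6$ on $H$. On the other hand, $L(n,2n,-3n)\to1/6$ as $n\to\infty$. The infimum is therefore not attained. This minimizing sequence predicts class 2, so the theorem also cannot be extended to classification calibration in the sense of [3, 11].

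*The inclusion (2) can be strict.* Let $k=2$, $s=-2$ and $P_1=P_2=1/2$. Take $\ell_1(t)=2-t$ for $t\le1$ and $\ell_1(t)=1/t$ for $t>1$. Then $L(t,-t)=2$ for $|t|\le1$, while for $|t|>1$,

$$L(t,-t)=\tfrac12\bigl\{1/|t|+\min(2+|t|,\,4)\bigr\}>2.$$

Thus $(1,-1)$ is a minimizer with a unique largest score, although the two classes are equally probable.
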